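\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}
\title{Quasi-Polynomial Conditioning from $(1+\epsilon)k$ Fixed DFT Samples for All Supports of Bounded Doubling at Prime Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the conditioning of the linear system that recovers the Discrete Fourier Transform (DFT) of a signal of length $N$ whose frequency support $\JJ$ has at most $k$ elements. Let $N$ be prime and $C\log N\le k\le N/C$. We show that, with high probability, one random set of $\lceil(1+\epsilon)k\rceil$ samples gives condition number at most $N^Ck^{C\log k}$ simultaneously for all supports with $|\JJ+\JJ|\le K|\JJ|$. Here $C$ depends only on $K$ and $\epsilon$. With exactly $k$ samples, however chosen, some arithmetic progression has condition number $\exp(\Omega(\sqrt k))$. With $O_K(k)$ fixed samples, each of these supports can also be decoded approximately in $k\,\mathrm{polylog}\,N$ operations after preprocessing. For arbitrary $N$, we show that a random fixed proportion of the samples gives condition number $\exp(O(\log^2N))$ for all supports of small enough constant density that leave an arc of fixed relative length empty.
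\end{abstract}

\section{Introduction}
Let $\Z_N$ be the integers modulo $N$, put $\zeta^t=\exp(2\pi it/N)$, and write $\F f(j)=\sum_tf(t)\zeta^{-jt}$ for the DFT. For $\JJ\subseteq\Z_N$, let $\BB^\JJ$ be the space of signals $f(t)=\sum_{j\in\JJ}a_j\zeta^{jt}$, so that $a_j=\F f(j)/N$. Reading such a signal on $\II\subseteq\Z_N$ gives the system
\begin{equation}\label{eq:system}
f_\II=V(\II,\JJ)\,a,\qquad V(\II,\JJ)=(\zeta^{jt})_{t\in\II,\,j\in\JJ}.
\end{equation}
Let $\kappa(\II,\JJ)$ be the ratio of the largest to the smallest singular value of this matrix. Its logarithm measures the number of digits that can be lost in solving \eqref{eq:system}.
\begin{quote}
(Stable sampling for a family of supports) Given a family of supports of size at most $k$, how few samples, fixed in advance, keep $\kappa(\II,\JJ)$ moderate for every $\JJ$ in the family?
\end{quote}

There are two standard approaches. Taking $k$ consecutive samples makes \eqref{eq:system} invertible for every support, but it can lose $\Omega(k)$ digits \cite{Pan,Barnett}. Random samples lose only $O(1)$ digits for every support, but they need oversampling by logarithmic factors \cite{CT,RV,BLM}.

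Pochimireddy, Siripuram and Osgood \cite{PSO24} gave an $O(k\log k)$ algorithm for a random support when $N$ is a power of $2$. Their sampling pattern does not depend on the support, and they use the average size of the systems solved as a proxy for stability. They name supports with additive structure as the next goal. For such supports, their earlier paper \cite{PSO23} has a fast algorithm but no bound on conditioning.

We bound the condition number itself, for all additively structured supports at once. At prime lengths, a fixed percentage of extra samples reduces the loss to $O(\log N+\log^2k)$ digits. The samples need no design: a uniformly random set works.

\section{Problem setup and result summary}
A \emph{random $m$-set} is a uniformly random subset of $\Z_N$ of size $m$. A set $\JJ$ has \emph{doubling} at most $K$ if $|\JJ+\JJ|\le K|\JJ|$. This is the notion of additive structure in \cite{PSO23}. It includes arbitrary dense subsets of progressions of bounded rank. An \emph{arc} is a set of consecutive residues. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

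The results are proved in Section \ref{sec:final}. In items 1--3, $N$ is prime and $C\log N\le k\le N/C$.
\begin{enumerate}
\item With probability at least $1-1/N$, a random $\lceil(1+\epsilon)k\rceil$-set has $\kappa\le N^Ck^{C\log k}$ for all supports of size at most $k$ and doubling at most $K$, where $C=C(K,\epsilon)$ (Theorem \ref{thm:main}). This is polynomial in $N$ when $k\le\exp\sqrt{\log N}$.
\item With $O_K(k)$ fixed samples, each such support can be decoded to accuracy $\delta$ by a precomputed sparse matrix and one FFT, in $k\,(\log(N/\delta))^{O_K(1)}$ operations (Corollary \ref{cor:fast}).
\item Oversampling is necessary: every set of exactly $k$ samples has $\kappa\ge\exp(\sqrt{k/8})/(2k)$ for some arithmetic progression. Moreover, when $\log^3N\le k\le\exp\sqrt{\log N}$, random samples do lose a power of $N$ (Theorem \ref{thm:lower}).
\item For arbitrary $N$, including powers of $2$, item 1 holds for subsets of arithmetic progressions of length at most $Kk$ whose step is coprime to $N$ (Theorem \ref{thm:main}).
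\item For arbitrary $N$, a random set of $m=O_\gamma(k\log(eN/k))$ samples has $\log\kappa=O_\gamma((N/m)\log^2N)$, with high probability, for all supports of size at most $k$ that miss some arc of $\gamma N$ frequencies (Theorem \ref{thm:guard}). No additive structure is assumed here. The bound is of interest when $k$ is close to proportional to $N$.
\end{enumerate}

We do not prove a bound for completely arbitrary supports, and we do not give an exact $O(k\log k)$ algorithm. We do not know whether the factor $k^{C\log k}$ is needed. The constants are large and have not been optimized.

\section{Related work}
For prime $N$ every square Fourier submatrix is invertible, by Chebotarev's theorem \cite{Tao}. For prime powers, Osgood, Siripuram and Wu \cite{OSW} characterized the \emph{universal sampling sets}, which make \eqref{eq:system} invertible for every support of the same size. These results concern rank. Exponential ill-conditioning of submatrices with contiguous rows or columns is studied in \cite{Pan,Barnett,SU}.

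The closest uniform results are restricted isometry theorems for random Fourier rows \cite{CT,RV,HR,BIK}. They cover all supports and give bounded $\kappa$, with polylogarithmic oversampling. For bounded doubling, fixed-support estimates (see \cite{BG,Tropp}) and Freiman's theorem give bounded $\kappa$ from $O_K(k\log N)$ random samples. We accept a larger $\kappa$ and remove the logarithmic oversampling. If $k$ is large and divides $N$, then $O(k)$ random samples typically miss a residue class modulo $k$, and \eqref{eq:system} is singular for a subgroup \cite{BLM}. So item 1 fails for powers of $2$, and item 5 fails there without the empty arc.

For a single support, $O(k)$ samples suffice for stability. They can be selected using the support \cite{BSS,NOU,BSU}, or drawn from a designed distribution \cite{Kap}. These guarantees are not simultaneous over supports. In continuous time, Olevskii and Ulanovskii \cite{OU} construct universal sampling sets with constants that depend on the spectrum, and Avron et al.\ \cite{AKM} give a universal sampling distribution with logarithmic oversampling.

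Several standard ideas enter our proof. Lemma \ref{lem:remez} is an inequality of Remez type, proved by logarithmic potential theory; compare \cite{Naz}. Lemmas \ref{lem:gap} and \ref{lem:container} use successive minima and Ruzsa's covering argument as in \cite{TV}. Enlarging level sets one step at a time resembles spread boosting \cite{GLR}. Lemma \ref{lem:compress} combines sample compression \cite{LW} with the maximal volume principle \cite{GT}. Theorem \ref{thm:lower}(a) uses an argument of Erd\H{o}s--Tur\'an type \cite{ET}.

\section{Bands}
We use one property of a structured support: its signals vary slowly along many time shifts. Given $h_1,\dots,h_{d'}\in\Z_N$, numbers $\beta_i>0$ and an integer $\ell\ge1$, put $R_i=\lceil\ell/\beta_i\rceil$ and
\[
Q_\ell^+=\Big\{\sum_iu_ih_i:0\le u_i\le R_i\Big\},\qquad Q_\ell=Q_\ell^+-Q_\ell^+ .
\]
We write $2Q_\ell$ and $3Q_\ell$ for iterated sumsets.

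\begin{defn}
Let $0<\beta<1$. A set $\KK\subseteq\Z_N$ is a \emph{$(d,\beta,\sigma)$-band} if, for some $1\le d'\le d$, there are units $h_1,\dots,h_{d'}$ of $\Z_N$ and numbers $\beta_i>0$ with $\sum\beta_i\le\beta$ such that
\begin{enumerate}
\item the dilate $h_i\KK$ lies in an arc of $\lfloor\beta_iN\rfloor+1$ elements, for each $i$; and
\item $|Q_\ell^+|\ge\min\{N,\ell N/\sigma\}$ for every $\ell\ge1$.
\end{enumerate}
\end{defn}

Increasing $d$, $\beta$ or $\sigma$ preserves this property. An arithmetic progression with at most $n<N$ terms and step $v$ coprime to $N$ is a $(1,n/N,n)$-band: take $h_1=v^{-1}$. For prime $N$, progressions of higher rank are bands too.

\begin{lemma}\label{lem:gap}
Let $N$ be prime, $0<\eta<1/2$, and
\begin{equation}\label{eq:gap}
\KK=\Big\{j_0+\sum_{a=1}^dl_av_a:|l_a|\le n_a\Big\},\qquad v_a\ne0,\qquad\prod_a(2n_a+1)\le n.
\end{equation}
If $\sigma=2\,d!\,(2d^2/\eta)^dn$ is at most $N$, then $\KK$ is a $(d,\eta,\sigma)$-band.
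\end{lemma}
\begin{IEEEproof}
The lattice $\Z^d+\Z v/N$, where $v=(v_1,\dots,v_d)$, has covolume $1/N$. The unit ball of the norm $|z|_*=\sum_a(2n_a+1)|z_a|$ has volume at least $2^d/(d!\,n)$. Minkowski's second theorem gives linearly independent lattice vectors $z^{(i)}$, with norms $\beta_1\le\dots\le\beta_d$ satisfying $\prod\beta_i\le d!\,n/N$. Let $d'$ be the number of $i$ with $\beta_i\le\eta/d$. Since $\sigma\le N$, we have $d'\ge1$. Also
\[
\prod_{i\le d'}\beta_i\le d!\,(d/\eta)^d\,n/N.
\]

For $i\le d'$, write $z^{(i)}\equiv h_iv/N\pmod{\Z^d}$. Nonzero integer vectors have norm at least $1$, so $h_i\ne0$. For $j\in\KK$ we have $jh_i/N\equiv j_0h_i/N+\sum_al_az_a^{(i)}\pmod 1$. The last sum ranges over an interval of length at most $\beta_i$, which proves the first condition.

Put $r_i=\lfloor1/(2d\beta_i)\rfloor\ge1$. If $\sum u_ih_i=0$ with $|u_i|\le r_i$, then $\sum u_iz^{(i)}$ is an integer vector of norm at most $1/2$, so every $u_i$ is zero. Hence $Q_0=\{\sum u_ih_i:0\le u_i\le r_i\}$ has $\prod(r_i+1)\ge2N/\sigma\ge2$ elements. The set $Q_\ell^+$ contains the $\ell$-fold sumset of $Q_0$. The Cauchy--Davenport inequality now gives $|Q_\ell^+|\ge\min\{N,\ell|Q_0|/2\}$.
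\end{IEEEproof}

\section{Analysis}
A union bound over all supports fails, because a signal can be concentrated on a set that receives few samples. We therefore work on that set. First we show that, at a suitable threshold, a signal nearly fills a set $S$ with a short description and is negligible outside it. Then we show that the signal is close to one of few subspaces of dimension about $k|S|/N$. Finally we show that the roughly $m|S|/N$ samples in $S$ detect it.

\subsection{Level sets along one direction}
The next lemma says that level sets are thick. It is essential that the loss in height does not depend on $\lambda$.

\begin{lemma}\label{lem:remez}
For each $0<\eta<1$ there is a constant $C_\eta$ with the following property. Let $0<\beta\le1$, let $p$ be a polynomial of degree at most $\beta N$, and put $g(t)=|p(\zeta^t)|$ and $L(\lambda)=\{t\in\Z_N:g(t)\ge\lambda\}$. For every $\lambda>0$ and every integer $R\ge1$,
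\[
\big|L(\lambda e^{-C_\eta\beta R})\big|\ge(1-\beta-\eta)\,\big|L(\lambda)+\{-R,\dots,R\}\big|.
\]
\end{lemma}
\begin{IEEEproof}
Assume that $L(\lambda)$ is nonempty and $\beta+\eta<1$. We work on the circle $\R/N\Z$, where $|\cdot|$ denotes length. Let $D\ge2$ be a large constant depending on $\eta$, and set
\[
r=DR,\qquad w=Dr,\qquad H=16D^5\beta r.
\]
Constants in $O(\cdot)$ are absolute in this proof.

\emph{Step 1: smoothing.} Define the periodic Poisson kernel and the potential of a root by
\[
P_y(t)=\frac1\pi\sum_{l\in\Z}\frac{y}{(t+lN)^2+y^2},\qquad\psi_y(t)=\log\Big|\sin\frac{\pi(t+iy)}N\Big|.
\]
The kernel has integral $1$. Comparing terms gives, for $y'\ge y>0$,
\begin{equation}\label{eq:harnack}
P_y(t+s)\le(1+|s|/y)^2P_y(t),\qquad(y/y')P_y\le P_{y'}\le(y'/y)P_y.
\end{equation}
We have $\psi_y(t)=-\log2+\pi y/N-\sum_{l\ge1}l^{-1}e^{-2\pi ly/N}\cos(2\pi lt/N)$ and $\psi_y''(t)=-\operatorname{Re}\sum_l(t+lN+iy)^{-2}$. Therefore
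\begin{equation}\label{eq:psi}
\partial_y\psi_y=\pi P_y,\qquad P_s*\psi_y=\psi_{y+s}-\pi s/N,\qquad|\psi_y''|\le\pi P_y/y.
\end{equation}

Factoring $p$ gives $\log g(t)=c+\sum_j\psi_{y_j}(t-x_j)$, with $x_j$ real and $y_j\ge0$. There is one term for each nonzero root, so there are at most $\beta N$ terms. Put
\[
u_s(t)=c+\sum_j\psi_{y_j+s}(t-x_j),\qquad u=u_r,\qquad\nu(t)=\sum_jP_{y_j+r}(t-x_j).
\]
Then $u\ge\log g$ and $|u''|\le\pi\nu/r$. The function $\nu$ is a smoothed density of roots.

\emph{Step 2: roots in a level set.} Let $\tau=\log\lambda-H$ and $U=\{u\ge\tau\}$. The function $P_s*1_U$ takes values in $[0,1]$ and has integral $|U|$. Hence
\[
\int_U(P_s*u-u)=\int(P_s*1_U-1_U)(u-\tau)\le0.
\]
By \eqref{eq:psi}, $\int_U(u_{r+s}-u_r)\le\pi\beta s|U|$. Dividing by $\pi s$ and letting $s\downarrow0$ gives
\begin{equation}\label{eq:flux}
\int_U\nu\le\beta|U|.
\end{equation}

\emph{Step 3: tall components.} Since $u$ is real analytic, $U$ is the whole circle or a finite union of closed intervals. In the second case, call a component \emph{tall} if $u$ reaches $\tau+H$ on it. Let $q$ be the number of tall components, with $q=0$ in the first case.

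On a tall component of length $b$, the derivative $u'$ takes a value at least $H/b$ and a value at most $-H/b$. So the integral of $|u''|$ over it is at least $2H/b$. Summing, and using Cauchy--Schwarz and \eqref{eq:flux}, we get $2Hq^2/|U|\le\pi\beta|U|/r$. Thus $qw\le|U|/D$. Unless $U$ is the whole circle, every point of $L(\lambda)$ lies in a tall component. In either case,
\begin{equation}\label{eq:thickening}
\big|L(\lambda)+\{-R,\dots,R\}\big|\le|U|+(2R+1)q\le(1+1/D)|U|.
\end{equation}

\emph{Step 4: regular points.} Remove from $U$ the points with $\nu>D\beta$, and the points of each tall component that are within $w$ of its endpoints. The remaining set $U'$ has $|U'|\ge(1-3/D)|U|$. We claim that
\begin{equation}\label{eq:regular}
u\ge\tau-3H\quad\text{on }[t-w,t+w],\qquad\text{for every }t\in U'.
\end{equation}
On this interval, \eqref{eq:harnack} gives $|u''|\le4\pi D^3\beta/r\le H/w^2$. So $u'$ differs from $u'(t)$ by at most $H/w$. If $|u'(t)|\le2H/w$, the claim follows. Otherwise, starting from $t$ and moving a distance $w$ in one of the two directions, $u$ increases monotonically by more than $H$. Then $t$ lies in a tall component, or $U$ is the whole circle. In both cases $[t-w,t+w]\subseteq U$.

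\emph{Step 5: counting integers.} Call $s\in\Z_N$ \emph{good} if $\log g(s)\ge\tau-4H$. Call it \emph{spoiled} if $|s-x_j+lN+iy_j|<1/2$ for some $j$ and $l$. Each root spoils at most one $s$. Let
\[
\Delta(s)=u(s)-\log g(s)=\frac12\sum_{j,l}\log\Big(1+\frac{2y_jr+r^2}{|s-x_j+lN+iy_j|^2}\Big).
\]
If $s$ is unspoiled and $|s'-s|\le1/2$, each denominator grows by a factor of at most $4$ on replacing $s$ by $s'$. Hence $\Delta(s)\le4\Delta(s')$.

Fix $t\in U'$, and give each $s\in\Z_N$ the weight $P_r(t-s)$. By \eqref{eq:harnack}, this is within a factor $1+O(1/D)$ of the integral of $P_r(t-\cdot)$ over $[s-\frac12,s+\frac12]$. So the total weight is at least $1-O(1/D)$. By \eqref{eq:regular}, a point that is not good is of one of three kinds.
\begin{itemize}
\item It is at distance more than $w$ from $t$. These points have weight $O(r/w)=O(1/D)$.
\item It is spoiled by a root $j$. Then $P_r(t-s)\le(1+O(1/D))P_{y_j+r}(t-x_j)$. These points have weight at most $(1+O(1/D))\nu(t)$.
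\item It is unspoiled and $\Delta(s)>H$. By \eqref{eq:harnack} and \eqref{eq:psi}, $P_r*\Delta=u_{2r}-u_r\le2\pi r\nu$. These points have weight $O(r\nu(t)/H)=O(1/D)$.
\end{itemize}
Hence
\[
\sum_{s\text{ good}}P_r(t-s)\ge1-O(1/D)-(1+O(1/D))\nu(t).
\]
Integrating over $U'$ and using \eqref{eq:flux} shows that there are at least $(1-\beta-O(1/D))|U|$ good points. They satisfy $g\ge\lambda e^{-5H}$, and $5H=80D^6\beta R$. For $D$ large enough, the lemma follows from \eqref{eq:thickening}.
\end{IEEEproof}

\subsection{Level sets in a band}
Let $\KK$ be a $(d,\beta,\sigma)$-band and $f\in\BB^\KK$. From now on $L(\lambda)=\{t\in\Z_N:|f(t)|\ge\lambda\}$. Let $M_\ell(\lambda)$ be the set of $t$ at which the average of $|f(t+\sum u_ih_i)|^2$, over all integer tuples with $|u_i|\le R_i$, is at least $\lambda^2$.

\begin{lemma}\label{lem:multi}
For $0<\eta<1$ there is $C_0=C_0(d,\eta)$ such that, for all $\lambda>0$ and $\ell\ge1$,
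\[
|L(\lambda e^{-C_0\ell})|\ge(1-\beta-\eta)\,|M_\ell(\lambda)+3Q_\ell|.
\]
\end{lemma}
\begin{IEEEproof}
Assume $\beta+\eta<1$. Put $G_0=|f|$, and let $G_i(t)^2$ be the average of $G_{i-1}(t+uh_i)^2$ over $|u|\le4R_i$. Comparing the boxes over which we average gives
\[
M_\ell(\lambda)+3Q_\ell\subseteq\{G_{d'}\ge2^{-d}\lambda\},\qquad
\{G_i\ge\rho\}\subseteq\{G_{i-1}\ge\rho\}+\{-4R_i,\dots,4R_i\}h_i.
\]
For each $b$, the first condition on a band gives $|f(sh_i+b)|=|p_b(\zeta^s)|$ for a polynomial $p_b$ of degree at most $\beta_iN$. By the Fej\'er--Riesz theorem, $G_{i-1}(sh_i)$ has the same form. Since $h_i$ is a unit and $4\beta_iR_i\le8\ell$, Lemma \ref{lem:remez} gives
\[
|\{G_{i-1}\ge\rho\,e^{-8C_{\eta/d}\ell}\}|\ge(1-\beta_i-\eta/d)\,|\{G_i\ge\rho\}|.
\]
Apply this for $i=d',\dots,1$, and use $\prod_i(1-\beta_i-\eta/d)\ge1-\beta-\eta$.
\end{IEEEproof}

\subsection{Containers}
For the rest of this section, fix $A\ge1$, $\eta>0$ and a $(d,\beta,\sigma)$-band $\KK$. Put $C_1=4(A+2)/\eta^2$, and assume
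\begin{equation}\label{eq:standing}
\beta+4\eta<1,\qquad\max\{k,|\KK|\}\le n\le\sigma,\qquad C_1\eta^{-1}\log N\le m\le\sigma\le N.
\end{equation}
Constants in $O(\cdot)$ may now depend on $d$, $\eta$ and $A$. The \emph{load} of $S\subseteq\Z_N$ is $\mu(S)=m|S|/N$, the expected number of samples in $S$.

Set $\ell=\lceil8\eta^{-2}(\sigma/m)\log\sigma\rceil$. Fix a maximal set $\NN$ for which the translates $x+Q_\ell^+$, $x\in\NN$, are disjoint. Then $|\NN|\le\sigma$ and $\NN+Q_\ell=\Z_N$.

\begin{defn}
A \emph{container} is a set $S=X+2Q_\ell$ with $\emptyset\ne X\subseteq\NN$ and $\mu(S)\ge C_1\log N$.
\end{defn}

Since $|S|\ge|X||Q_\ell^+|$, a container satisfies
\begin{equation}\label{eq:load}
\mu(S)\ge8\eta^{-2}|X|\log\sigma.
\end{equation}

\begin{lemma}\label{lem:container}
Let $\Gamma=60(\sigma/\eta)^{3/2}$. For every $f\in\BB^\KK$ with $\|f\|^2=N$, there are a container $S$ and a number $\lambda>0$ such that
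\begin{enumerate}
\item $\log(1/\lambda)=O\big((\sigma/m)(\log N+\log^2\sigma)\big)$;
\item $\sum_{t\notin S}|f(t)|^2\le N\lambda^2$; and
\item $|f|\ge\Gamma\lambda$ on at least $(1-\beta-3\eta)|S|$ points of $S$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $\ell_0=\lceil C_1\eta^{-1}(\sigma/m)\log N\rceil$ and $\lambda_0=e^{-C_0\ell_0}$. The mean of $|f|^2$ is $1$, so $M_{\ell_0}(1)$ is nonempty. By Lemma \ref{lem:multi} and \eqref{eq:standing},
\[
|L(\lambda_0)|\ge3\eta|Q_{\ell_0}^+|\ge3C_1(N/m)\log N\ge N/\sigma.
\]
Starting at $\lambda_0$, repeatedly divide the threshold by $\Gamma e^{C_0\ell}$. The level set can grow by a factor of more than $1+\eta$ only $O(\log\sigma)$ times. So there is $\lambda\le\lambda_0/\Gamma$ satisfying 1) such that $L^*=L(\Gamma\lambda)$ obeys
\[
|L(\lambda e^{-C_0\ell})|\le(1+\eta)|L^*|.
\]

Let $M=M_\ell(\lambda)$, which is nonempty. Let $X$ consist of those $x\in\NN$ for which $x+Q_\ell$ meets $M$, and let $S=X+2Q_\ell$. Then
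\[
M+Q_\ell\subseteq S\subseteq M+3Q_\ell.
\]
Sum the averages that define $M$ over all centers outside $M$. The sum is at most $N\lambda^2$, and each $t\notin S$ contributes $|f(t)|^2$ to it. This proves 2).

It follows that $|L^*\setminus S|\le N/\Gamma^2\le\eta|L^*|$. Lemma \ref{lem:multi} gives $(1+\eta)|L^*|\ge(1-\beta-\eta)|S|$. Therefore
\[
|L^*\cap S|\ge\frac{1-\eta}{1+\eta}(1-\beta-\eta)|S|\ge(1-\beta-3\eta)|S|,
\]
which is 3). Finally $|S|\ge(1-\eta)|L(\lambda_0)|\ge C_1(N/m)\log N$, so $S$ is a container.
\end{IEEEproof}

\subsection{Subspaces attached to a container}
A signal concentrated on $S$ is nearly determined by about $|S|$ of its DFT coefficients. Translating this set of frequencies lets us arrange that only about $k|S|/N$ of them lie in the support.

Fix a container $S$, and note that $|S|\ge2/\eta$. The sparsification theorem (Section \ref{sec:tools}) with $b=1+\eta/2$ gives a set $\Omega\subseteq\Z_N$, with $|\Omega|\le(1+\eta)|S|$, and positive weights $w_\xi$ such that
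\begin{equation}\label{eq:frame}
\|v\|^2\le\sum_{\xi\in\Omega}w_\xi|\F v(\xi+\omega)|^2\le100\eta^{-2}\|v\|^2
\end{equation}
for all $v$ supported on $S$ and $\omega=0$. Modulating $v$ extends this to every $\omega\in\Z_N$. Taking $v$ to be a point mass shows that $\sum w_\xi\le100\eta^{-2}$.

Let $T_\omega:\C^{\Omega+\omega}\to\C^S$ be the weighted least squares inverse of $v\mapsto(\F v)_{\Omega+\omega}$. By \eqref{eq:frame}, $\|T_\omega z\|^2\le\sum_\xi w_\xi|z(\xi+\omega)|^2$. Let $\Pi$ be the orthogonal projection onto $\BB^\KK$. For $B\subseteq\KK\cap(\Omega+\omega)$, define a space of dimension at most $|B|$, and its cost, by
\[
W(\omega,B)=\Pi\,T_\omega(\C^B),\qquad
c(\omega,B)=|\KK\cap(\Omega+\omega)|\log\Big(1+\frac kn\Big)+|B|\log\frac n{\eta k}.
\]
Put $Z=k\log(en/(\eta k))$. Call $(\omega,B)$ \emph{admissible} for $S$ if $|B|\le k$ and $c(\omega,B)\le(1+3\eta)Z|S|/N$.

\begin{lemma}\label{lem:subspace}
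Let $\JJ\subseteq\KK$ with $|\JJ|\le k$, and let $f\in\BB^\JJ$ satisfy $\sum_{t\notin S}|f(t)|^2\le N\lambda^2$. Then there are an admissible pair $(\omega,B)$ and $v\in W(\omega,B)$ with $\|v-f\|_\infty\le\Gamma\lambda/(4\sigma)$.
\end{lemma}
\begin{IEEEproof}
Choose $\omega$ uniformly. Put $B=\JJ\cap(\Omega+\omega)$ and $v=\Pi T_\omega(\F f)_{\Omega+\omega}$, so that $v\in W(\omega,B)$. The cost is nonnegative, and its mean is at most $Z|\Omega|/N$. By Markov's inequality, the pair is admissible with probability at least $1-\frac{1+\eta}{1+3\eta}\ge\eta$.

Let $f^\circ$ be the part of $f$ outside $S$. Then $v-f=\Pi\big(T_\omega(\F f^\circ)_{\Omega+\omega}-f^\circ\big)$. The two terms in parentheses have disjoint supports, so Parseval's identity gives
\[
E\|v-f\|^2\le\Big(1+\sum_\xi w_\xi\Big)\|f^\circ\|^2\le101\eta^{-2}N\lambda^2.
\]
Every $g\in\BB^\KK$ satisfies $\|g\|_\infty^2\le(\sigma/N)\|g\|^2$. Hence $\|v-f\|_\infty$ exceeds $15\sigma^{1/2}\eta^{-3/2}\lambda=\Gamma\lambda/(4\sigma)$ with probability less than $\eta/2$. Some $\omega$ therefore has both properties.
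\end{IEEEproof}

\subsection{Random samples}
Put $\theta=\beta+3\eta$. We say that $Y\subseteq S$ \emph{fails} for a space $W$ if some $v\in W$ satisfies $|v(t)|>k\max_Y|v|$ on at least $(1-\theta)|S|$ points of $S$.

\begin{lemma}\label{lem:compress}
Let $\dim W\le b\le k$, and let $Y$ be a uniformly random subset of $S$ of size $y\ge1$. Then $Y$ fails for $W$ with probability at most $\eta^{-b}(\theta+\eta)^y$.
\end{lemma}
\begin{IEEEproof}
Regard points as evaluation functionals on $W$. For $Y_0\subseteq S$, let $\overline{Y_0}$ be the set of points of $S$ that are linear combinations of $Y_0$ with coefficients of modulus at most $1$. Choose $Y_0\subseteq Y$ to be a basis of maximal volume for the span of $Y$. Then $|Y_0|\le b$, and $Y\subseteq\overline{Y_0}$ by Cramer's rule. On $\overline{Y_0}$, every $v\in W$ satisfies $|v|\le k\max_Y|v|$. So if $Y$ fails, then $|\overline{Y_0}|\le\theta|S|$.

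List $Y$ in random order. Fix $i\le b$ positions, and condition on the set $Y_0$ of entries in those positions. If $|\overline{Y_0}|\le\theta|S|$, the other entries all fall in $\overline{Y_0}$ with probability at most $\theta^{y-i}$. The probability of failure is thus at most
\[
\sum_{i\le b}\binom yi\theta^{y-i}\le\eta^{-b}(\theta+\eta)^y.
\]
\end{IEEEproof}

\begin{proposition}\label{prop:band}
Let $\KK$ be a $(d,\beta,\sigma)$-band. Assume \eqref{eq:standing} and
\begin{equation}\label{eq:rate}
m\Big((1-\eta)\log\frac1{\beta+4\eta}-\eta\Big)\ge(1+3\eta)\,k\log\frac{en}{\eta k}.
\end{equation}
With probability at least $1-N^{-A}$, a random $m$-set $\II$ satisfies
\[
\log\kappa(\II,\JJ)\le C(d,\eta,A)\,\frac\sigma m\,(\log N+\log^2\sigma)
\]
for all $\JJ\subseteq\KK$ with $|\JJ|\le k$.
\end{proposition}
\begin{IEEEproof}
Call a container $S$ \emph{bad} if $|\II\cap S|<(1-\eta)\mu(S)$, or if $\II\cap S$ fails for $W(\omega,B)$ for some admissible pair. Write $\mu=\mu(S)$. The first event has probability at most $e^{-\eta^2\mu/2}$.

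For the second, put $x=k/n$ and $b_\omega=|\KK\cap(\Omega+\omega)|$. Then
\[
\eta^{-|B|}=e^{c(\omega,B)}x^{|B|}(1+x)^{-b_\omega},\qquad\sum_{B\subseteq\KK\cap(\Omega+\omega)}x^{|B|}=(1+x)^{b_\omega}.
\]
So the sum of $\eta^{-|B|}$ over admissible pairs is at most $Ne^{(1+3\eta)Z\mu/m}$. Condition on any value of $|\II\cap S|$ that is at least $(1-\eta)\mu$. By Lemma \ref{lem:compress} and \eqref{eq:rate}, the second event then has probability at most
\[
Ne^{(1+3\eta)Z\mu/m}(\beta+4\eta)^{(1-\eta)\mu}\le Ne^{-\eta\mu}.
\]
Using $\mu\ge C_1\log N$ and \eqref{eq:load}, we find that $S=X+2Q_\ell$ is bad with probability at most
\[
2Ne^{-\eta^2\mu/2}\le2N^{-A-1}\sigma^{-2|X|}.
\]
There are at most $\sigma^q$ sets $X$ of size $q$. Hence no container is bad, with probability at least $1-N^{-A}$.

Assume that no container is bad. Let $f\in\BB^\JJ$ with $\|f\|^2=N$. Take $S$ and $\lambda$ from Lemma \ref{lem:container}, and $v$ from Lemma \ref{lem:subspace}. Suppose that $|f|\le\lambda$ on $\II$. Then $|v|\le\Gamma\lambda/(2\sigma)$ on $\II$, while $|v|\ge3\Gamma\lambda/4$ on at least $(1-\theta)|S|$ points of $S$. Since $k\le\sigma$, this makes $S$ bad, a contradiction.

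Thus $\lambda\le\|f_\II\|\le\sqrt N$. The normalization $\|f\|^2=N$ is the same as $\|a\|=1$ in \eqref{eq:system}. The bound on $\kappa$ follows from part 1) of Lemma \ref{lem:container}.
\end{IEEEproof}

\section{Final results}\label{sec:final}

\subsection{Stability}
\begin{theorem}\label{thm:main}
For $K\ge1$ and $0<\epsilon\le1$ there is $C=C(K,\epsilon)$ with the following property. Let $C\log N\le k\le N/C$, and let $\II$ be a random $\lceil(1+\epsilon)k\rceil$-set. In each of the two cases below, with probability at least $1-1/N$,
\[
\kappa(\II,\JJ)\le N^Ck^{C\log k}
\]
holds simultaneously for all the indicated supports with $|\JJ|\le k$.
\begin{enumerate}
\item[(a)] $N$ is prime, and $|\JJ+\JJ|\le K|\JJ|$.
\item[(b)] $N$ is arbitrary, and $\JJ$ lies in an arithmetic progression with at most $Kk$ terms and step coprime to $N$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $d$ and $K_0\ge K$ from Freiman's theorem (Section \ref{sec:tools}), and put $n=K_0k$. Choose $\eta<1/5$ so small that
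\[
(1+\epsilon)\Big((1-\eta)\log\frac1{5\eta}-\eta\Big)\ge(1+3\eta)\log\frac{eK_0}\eta.
\]
This is possible because the ratio of the two sides tends to $1+\epsilon$ as $\eta\to0$. Put $\beta=\eta$ and $A=2d+2$, and take $\sigma$ as in Lemma \ref{lem:gap}. Then \eqref{eq:rate} holds and $\sigma=O_{K,\epsilon}(k)$. For $C$ large enough, \eqref{eq:standing} holds too.

In case (a), each support lies in one of at most $N^{2d+1}$ sets \eqref{eq:gap}. In case (b), it lies in one of at most $N^2$ arithmetic progressions with $\lfloor n\rfloor\le\eta N$ terms and step coprime to $N$. All these sets are $(d,\eta,\sigma)$-bands. Apply Proposition \ref{prop:band} and a union bound.
\end{IEEEproof}

\begin{theorem}\label{thm:guard}
For $0<\gamma<1$ there is $C=C(\gamma)$ with the following property. Let $N\ge2$ be arbitrary, let $1\le k\le N$, and suppose that
\[
\max\Big\{C\log N,\ \frac{5k}\gamma\log\frac{8eN}{\gamma k}\Big\}\le m\le N.
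\]
With probability at least $1-1/N$, a random $m$-set $\II$ satisfies
\[
\kappa(\II,\JJ)\le\exp\big(C(N/m)\log^2N\big)
\]
for every $\JJ$ with $|\JJ|\le k$ that is disjoint from some arc of at least $\gamma N$ elements.
\end{theorem}
\begin{IEEEproof}
The complement of an arc of $\lceil\gamma N\rceil$ elements is a $(1,1-\gamma,N)$-band. Take $n=\sigma=N$, $\eta=\gamma/8$ and $A=2$. The left side of \eqref{eq:rate} is at least $5\gamma m/16$, and the right side is at most $\frac{11}8k\log(8eN/(\gamma k))$. So Proposition \ref{prop:band} applies. Take a union bound over the positions of the arc.
\end{IEEEproof}

Theorem \ref{thm:guard} also applies when the support is unknown. Two $k$-sparse spectra that avoid the same arc differ by a $2k$-sparse spectrum that avoids it. The theorem, used with $2k$, therefore bounds their distance in terms of the distance between their samples. This gives stable uniqueness, but no efficient way to find the support.

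\subsection{Complexity}
\begin{corollary}\label{cor:fast}
For $K\ge1$ there are integers $K_1$, $d$ and $C$ with the following property. Let $N$ be prime and $C\log N\le k\le N/C$, and let $\II$ be a random $2K_1k$-set. With probability at least $1-1/N$, the following holds for every $\JJ$ with $|\JJ|\le k$ and doubling at most $K$, and every $0<\delta<1$.

There is a linear map, depending on $\II$, $\JJ$ and $\delta$, that takes $f_\II$ to a vector $\tilde a$ with $\|\tilde a-a\|\le\delta\|a\|$, for all $f\in\BB^\JJ$. Its norm is at most $N^Ck^{C\log k}$. After preprocessing, it can be applied in
\[
O_K\big(k\,(\log N+\log^2k+\log(1/\delta))^d\big)
\]
arithmetic operations.
\end{corollary}
\begin{IEEEproof}
Place $\JJ$ in a progression \eqref{eq:gap} given by Freiman's theorem. Let $\KK_2$ be the same progression with each $n_a$ doubled. Its elements have unique representations, its doubling is at most $2^d$, and its size is at most $K_1k$, where $K_1=\lceil2^dK_0\rceil$. Apply Theorem \ref{thm:main}(a) with $K_1k$ in place of $k$ and $\epsilon=1$. It gives a bound $\kappa(\II,\KK_2)\le\kappa_1$ for all such sets, with $\log\kappa_1=O_K(\log N+\log^2k)$.

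Put $m=2K_1k$ and $x_t=tv/N\in\R^d/\Z^d$. Let $G$ be a trigonometric polynomial of degree at most $2n_a$ in the $a$th variable. Then $g(t)=\zeta^{j_0t}G(x_t)$ lies in $\BB^{\KK_2}$ and has the same coefficients as $G$. The largest singular value of $V(\II,\KK_2)$ is at least $\sqrt m$, so $|G(x)|\le\kappa_1\|g_\II\|$ for every $x$. Hence there is a vector $w(x)\in\C^\II$, of norm at most $\kappa_1$, with
\[
G(x)=\sum_{t\in\II}w_t(x)g(t)\qquad\text{for all such }G.
\]

Let $P=\log(2m\kappa_1/\delta)$. Define $\phi(x)=\prod_a\phi_a(x_a)$, where $\phi_a$ is the Chebyshev window of degree $n_a$ with $\alpha=P/n_a$ if $n_a\ge2P$, and $\phi_a=1$ otherwise. Write $f(t)=\zeta^{j_0t}F(x_t)$, where $F$ has degrees at most $n_a$. Taking $G=\phi(\cdot-x)F$ gives
\[
F(x)=\sum_{t\in\II}w_t(x)\,\phi(x_t-x)\,f(t).
\]
Drop each term for which some coordinate $a$ with $n_a\ge2P$ of $x_t-x$ is at distance at least $P/n_a$ from $\Z$. The error is at most $2e^{-2P}\kappa_1\sqrt{mk}\,\|a\|\le\delta\|a\|$.

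Evaluate the truncated sums on the regular grid with $2n_a+1$ points in direction $a$. Each sample is used for at most $(6P+1)^d$ grid points. One $d$-dimensional FFT of size $O_K(k)$ then returns the coefficients. By Parseval's identity, their error is at most $\delta\|a\|$, and the whole map has norm at most $\kappa_1$.
\end{IEEEproof}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $N$ be prime.
\begin{enumerate}
\item[(a)] For every $\II$ with $|\II|=k\le N/2$, some arithmetic progression $\JJ$ of length $k$ has $\kappa(\II,\JJ)\ge\exp(\sqrt{k/8})/(2k)$.
\item[(b)] Let $\log^3N\le k\le\exp\sqrt{\log N}$ and $k\le m\le2k$, and let $\II$ be a random $m$-set. With probability $1-o(1)$ as $N\to\infty$, some arithmetic progression $\JJ$ of length $k$ has $\kappa(\II,\JJ)\ge N^{1/100}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) By Parseval's identity, $\sum_{h\ne0}|\sum_{t\in\II}\zeta^{ht}|^2=k(N-k)$. Choose $h\ne0$ such that the points $z_t=\zeta^{ht}$ satisfy $|\sum z_t|\ge\sqrt{k/2}$. Let $\JJ=\{0,h,\dots,(k-1)h\}$. Then $V=V(\II,\JJ)$ is a Vandermonde matrix with nodes $z_t$, and $\|V^{-1}\|\le\kappa/\sqrt k$.

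Put $p(z)=\prod_t(z-z_t)$. The coefficients of the Lagrange polynomial $p(z)/(p'(z_t)(z-z_t))$ form a column of $V^{-1}$. So this polynomial is bounded by $\kappa$ on the unit circle. Hadamard's inequality gives $\prod_t|p'(z_t)|=|\det V|^2\le k^k$, so some $|p'(z_t)|$ is at most $k$. Thus $\log(2k\kappa)-\log|p|$ is nonnegative on the circle. Its mean is $\log(2k\kappa)$, and its first Fourier coefficient has modulus $\frac12|\sum z_t|$. Therefore $\log(2k\kappa)\ge\sqrt{k/8}$.

(b) Let $\II'$ contain each point independently with probability $\rho=4k/N$. We may couple the two sets so that $\II\subseteq\II'$ with probability $1-o(1)$. Put $w=\lfloor\log N/(20\rho)\rfloor$, $T=\{-w,\dots,w\}$ and $L=|T|$. Let $X$ count the pairs $(h,b)$, $h\ne0$, for which $hT+b$ misses $\II'$. Then
\[
E(X^2)/(EX)^2=E(1-\rho)^{-Y},\qquad Y=|T\cap(hT+b)|,
\]
where $(h,b)$ is uniform on the right.

Two distinct points of $T$ are sent to a uniform pair of distinct points. So $Y$ has mean $L^2/N$ and variance at most $L^2/N$. By Chebyshev's inequality, $\rho Y\le\rho L^2/N+1/\log N=o(1)$, except with probability at most $N^{-1}\log^4N$. For large $N$ we always have $(1-\rho)^{-Y}\le e^{2\rho L}\le N^{1/4}$. Hence the ratio above is $1+o(1)$, and $X>0$ with probability $1-o(1)$.

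For a pair counted by $X$, define $f(hs+b)=\phi(s/N)$, where $\phi$ is the Chebyshev window of degree $\lfloor(k-1)/2\rfloor$ with $\alpha=w/N$. The spectrum of $f$ lies in a progression $\JJ$ of length $k$. Since $f(b)=1$, its coefficients satisfy $\|a\|\ge k^{-1/2}$. On $\II$ we have $|f|\le N^{-1/80+o(1)}$. The largest singular value of $V(\II,\JJ)$ is at least $\sqrt m$, so $\kappa\ge k^{-1/2}N^{1/80-o(1)}\ge N^{1/100}$ for large $N$.
\end{IEEEproof}

\section{List of tools and existing results used}\label{sec:tools}
\begin{enumerate}
\item \emph{(Freiman's theorem modulo a prime \cite{GR,TVJ})} For each $K$ there are $d$ and $K_0$ such that the following holds. If $N$ is prime, $|\JJ+\JJ|\le K|\JJ|$ and $K_0|\JJ|<N$, then $\JJ$ lies in a progression \eqref{eq:gap}, with integers $n_a\ge0$ and $n=K_0|\JJ|$, for which the sums $\sum l_av_a$ with $|l_a|\le2n_a$ are distinct. The cited results give a $2$-proper coset progression, whose subgroup is trivial here because its size is less than $N$.

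\item \emph{(Minkowski's second theorem \cite{TV})} For a lattice in $\R^d$ and a norm with unit ball $B$, the product of the successive minima is at most $2^d$ times the covolume, divided by the volume of $B$.

\item \emph{(Cauchy--Davenport \cite{TV})} For $N$ prime and nonempty $X,Y\subseteq\Z_N$, we have $|X+Y|\ge\min\{N,|X|+|Y|-1\}$.

\item \emph{(Fej\'er--Riesz)} A nonnegative trigonometric polynomial of degree at most $r$ equals $|p|^2$ on the unit circle, for a polynomial $p$ of degree at most $r$.

\item \emph{(Sparsification \cite{BSS}; see \cite{BSU} for complex vectors)} Suppose that $\sum_iu_iu_i^*=I$ on $\C^s$, and let $b>1$. There are weights $w_i\ge0$, at most $\lceil bs\rceil$ of them nonzero, with
\[
I\preceq\sum_iw_iu_iu_i^*\preceq\Big(\frac{\sqrt b+1}{\sqrt b-1}\Big)^2I.
\]

\item \emph{(Lower tail \cite[Theorem 2.10]{JLR})} A hypergeometric variable with mean $\mu$ is less than $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$.

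\item \emph{(Chebyshev window)} Let $T_r$ be the Chebyshev polynomial of degree $r$, and let $0<\alpha\le1/2$. Then
\[
\phi(x)=\frac{T_r(\cos2\pi x+1-\cos2\pi\alpha)}{T_r(2-\cos2\pi\alpha)}
\]
satisfies $\phi(0)=1$ and $|\phi|\le1$. The denominator is at least $\frac12(1+2\sin\pi\alpha)^r\ge\frac12e^{2\alpha r}$. Hence $|\phi(x)|\le2e^{-2\alpha r}$ whenever $x$ is at distance at least $\alpha$ from $\Z$.
\end{enumerate}

\end{document}
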